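# Local Strategy-proofness, Lotteries and the Size of the Electorate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On some preference domains, every unanimous and locally strategy-proof deterministic rule is dictatorial. We ask how many voters it takes before lotteries offer something other than random dictatorship on such a domain. Every threshold $k\ge 2$ occurs: there is such a domain on which the two axioms force random dictatorship with fewer than $k$ voters, but admit another, anonymous, rule with $k$ or more. Over minimally rich domains with $m$ alternatives, the largest finite threshold is $m^{\Theta(m)}$. For a minimally rich domain given as a list of preferences, whether the axioms force random dictatorship can be decided in polynomial time for any fixed number of voters. Deciding whether they do so for all numbers of voters is PSPACE-hard.

## 1. Introduction

Dictatorship theorems in strategic voting are usually indifferent to the size of the electorate. Those of Gibbard (1973, 1977) and Satterthwaite (1975) hold for any number of voters. On restricted domains, the standard method is to settle the case of two voters and then add voters by induction. Aswal et al. (2003) justify this method for strategy-proof deterministic rules on every *minimally rich* domain, that is, every domain in which each alternative can be ranked first. Chatterji et al. (2014) justify it for random rules under an additional assumption.

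*Local* strategy-proofness only rules out misreports that exchange two consecutively ranked alternatives. Panda et al. (2025) study the minimally rich domains on which this weaker requirement, together with unanimity, already forces a deterministic rule to be dictatorial. We call these domains *locally dictatorial*. Their sufficiency proofs also start from two voters.

A designer who faces a locally dictatorial domain may turn to lotteries. Random dictatorship is always available. Call any other unanimous and locally strategy-proof random rule an *escape*. How many voters does an escape require? The reduction theorems suggest that the answer is two whenever an escape exists. We show that it can be any number, and that it can be enormous. Define the *escape number* of a domain as the least number of voters for which there is an escape, and as infinity if there is none. We prove three theorems.

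1. **Upper bound.** If a minimally rich domain has a finite escape number, this number is at most the largest number of pieces into which the domain falls when the swaps of one pair of alternatives are removed. In particular it is at most $m!$, where $m$ is the number of alternatives (Theorem 1).

2. **Lower bound.** If $L\ge2$ and $m\ge 34L+15$, every integer from $2$ to $L^L$ is the escape number of a locally dictatorial domain with $m$ alternatives. The escapes can be taken to be anonymous (Theorem 2). So the bound $m!$ is right up to a constant factor in the exponent.

3. **Recognition.** For a minimally rich domain given as a list, the existence of an escape with a fixed number of voters can be decided in polynomial time. Deciding whether the escape number is infinite is PSPACE-hard, even for locally dictatorial domains (Theorem 3).

The reason that numbers matter is the following. Under random dictatorship, each voter controls a share of probability, which follows her top alternative. Along certain paths of preferences the share can instead leave her top and rejoin it later, without creating a local incentive to lie. Unanimity forbids such a detour when all the other voters can be brought to the same top. Suitably placed voters can prevent this, and so protect one another's detours. We construct domains on which this mutual protection is exactly a deadlock in a game with one token per voter (Proposition 2). Deadlocks can need many tokens, and they are hard to detect.

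The closest earlier work is Chatterji et al. (2014). They show that, under full strategy-proofness, a dictatorial domain need not force random dictatorship. Our gap is of a different kind: on our domains, unanimity and full strategy-proofness do force random dictatorship for every electorate. Panda et al. (2025) mention random rules as a direction for further work. Theorem 3 implies that, unless P = PSPACE, no condition that can be checked in polynomial time, as theirs can, characterizes the domains without escapes.

Our results also concern the equivalence of local and full strategy-proofness, studied by Carroll (2012), Sato (2013), Cho (2016), Kumar et al. (2021a,b) and Hong and Kim (2023). For unanimous random rules, this equivalence can hold up to any prescribed number of voters and fail beyond it.

Section 2 sets up the model. Section 3 states the two bounds and Section 4 treats recognition. Section 5 compares the results with earlier work, and Section 6 concludes. All proofs are in the Appendix.

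## 2. The Framework

There is a finite set $A$ of $m\ge3$ alternatives and a set $N=\{1,\dots,n\}$ of $n\ge2$ voters. A *domain* $\mathbb D$ is a set of linear orders on $A$, common to all voters. The top alternative of $P_i$ is $r_1(P_i)$. The domain is *minimally rich* if every alternative is the top of some member.

Suppose $b$ is ranked immediately below $a$ in $P_i$, and $P_i'$ results from exchanging them. Then $P_i$ and $P_i'$ are *adjacent*. The step from $P_i$ to $P_i'$ is an *$\{a,b\}$-swap* in which *$b$ overtakes $a$*. It is a *top swap* if $a=r_1(P_i)$, and a *lower swap* otherwise. Adjacency makes $\mathbb D$ a graph, and paths and connectedness refer to this graph.

A *random social choice function* (rscf) is a map $\varphi:\mathbb D^n\to\Delta(A)$. We write $\varphi_a(P)$ for the probability of $a$ at the profile $P$, and $\delta_a$ for the lottery concentrated on $a$. An rscf is *deterministic* if all its values are of this form. It is *anonymous* if permuting the voters never changes its value.

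**Definition 1.** An rscf $\varphi$ is *unanimous* if $\varphi(P)=\delta_a$ whenever $r_1(P_i)=a$ for all $i$.

**Definition 2.** An rscf $\varphi$ is *strategy-proof* if, for all $i$, $P$ and $P_i'\in\mathbb D$, the lottery $\varphi(P)$ gives every upper contour set of $P_i$ at least as much probability as $\varphi(P_i',P_{-i})$ does. It is *locally strategy-proof* if this holds whenever $P_i'$ is adjacent to $P_i$.

**Definition 3.** An rscf $\varphi$ is a *random dictatorship* if $\varphi(P)=\sum_i\alpha_i\delta_{r_1(P_i)}$ for fixed weights $\alpha_i\ge0$ that sum to one. It is a *dictatorship* if one of the weights equals one.

Let $\mathbb D^{LDICT}$ be the class of locally dictatorial domains. These are the minimally rich domains on which, for every $n$, every unanimous and locally strategy-proof deterministic rscf is a dictatorship.

**Definition 4.** An *escape* is a unanimous and locally strategy-proof rscf that is not a random dictatorship. The *escape number* $\nu(\mathbb D)$ of a minimally rich domain is the least $n\ge2$ for which an escape exists, with $\nu(\mathbb D)=\infty$ if there is no such $n$.

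An escape remains an escape when we add a voter and ignore her. Hence the two axioms force random dictatorship exactly when $n<\nu(\mathbb D)$.

We use one notion from Panda et al. (2025). Delete all top swaps from $\mathbb D$ and consider the resulting components. The domain is *connected with distinct neighbours* if it is connected and each of these components is adjacent to two outside preferences with different tops. Their Theorem 1 shows that a minimally rich domain without this property admits, for every $n\ge 2$, a unanimous and locally strategy-proof deterministic rule that is not a dictatorship.

**Remark 1.** If a minimally rich domain is not connected with distinct neighbours, its escape number is $2$.

## 3. Results

### 3.1 An Upper Bound

An *$\{a,b\}$-region* is a component of the graph that remains when all $\{a,b\}$-swaps are deleted from $\mathbb D$. Let $\rho(\mathbb D)$ be the largest number of $\{a,b\}$-regions over all pairs $\{a,b\}$. A minimally rich domain has $2\le\rho(\mathbb D)\le m!$. If it is also connected, then $\rho(\mathbb D)=2$ is a restatement of the pairwise no-restoration property (Property P) of Sato (2013) and Kumar et al. (2021b). In that case the size of the electorate plays no role.

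**Proposition 1.** *If $\mathbb D$ is minimally rich and connected with distinct neighbours, and $\rho(\mathbb D)=2$, then $\nu(\mathbb D)=\infty$.*

This is a lottery counterpart of the sufficiency result of Panda et al. (2025), for domains with Property P. Related statements under full strategy-proofness appear in Peters et al. (2021) and Chatterji et al. (2022). We need it for the smallest case of the following bound.

**Theorem 1.** *Let $\mathbb D$ be minimally rich. Then either $\nu(\mathbb D)\le\rho(\mathbb D)$ or $\nu(\mathbb D)=\infty$.*

The proof starts from an escape with the fewest voters. Apart from small cases, it agrees with a random dictatorship whenever two voters report the same preference. We decompose the difference into transfers of probability between pairs of alternatives. The transfer between $a$ and $b$ depends only on the voters' $\{a,b\}$-regions. If there are more voters than regions, two voters share a region and the transfer vanishes.

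### 3.2 A Lower Bound

**Theorem 2.** *Let $L\ge2$, $m\ge34L+15$ and $2\le k\le L^L$ be integers. There is a domain $\mathbb D\in\mathbb D^{LDICT}$ with $m$ alternatives and $\nu(\mathbb D)=k$. On this domain an anonymous escape exists for every $n\ge k$, while for every $n$ each unanimous and strategy-proof rscf is a random dictatorship.*

Together, the two theorems determine the order of growth.

**Remark 2.** Let $\nu^*(m)$ be the largest finite escape number of a minimally rich domain with $m\ge83$ alternatives, and let $L=\lfloor (m-15)/34\rfloor$. Then $L^L\le\nu^*(m)\le m!$, so $\log\nu^*(m)=\Theta(m\log m)$. The same bounds hold within $\mathbb D^{LDICT}$.

The construction builds on the following observation.

**Example 1.** The columns below form a path of adjacent preferences of one voter.

| Preference | $abc$ | $bac$ | $bca$ | $cba$ |
|---|---|---|---|---|
| Top | $a$ | $b$ | $b$ | $c$ |
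| Detour | $a$ | $a$ | $c$ | $c$ |

Both rows are locally strategy-proof ways to assign this voter's share, and they agree at the two ends. The detour conflicts with unanimity if the other voters rank $b$ first. ∎

We keep track of such conflicts with a one-player game.

**Definition 5.** A *token game* $H$ consists of a finite directed multigraph $(V,E)$ without loops, with $|V|\ge2$, and a finite set $Z$ of at least two colours, together with the following data.

- Each vertex $v$ *allows* a set $Z_v\subseteq Z$ of colours.
- Each arc has a colour, which is allowed at both of its ends.
- A root $o$ allows all colours and has a directed path to every vertex.

A *configuration* $\mathbf v\in V^n$ gives the positions of $n$ tokens, which may share vertices. In a *move*, one token crosses one arc. It may always cross forwards. It may cross backwards only if the vertices of all the other tokens allow the colour of the arc. The game is *$n$-solvable* if $\mathbf o=(o,\dots,o)$ can be reached from every configuration of $n$ tokens.

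**Proposition 2.** *Let $H$ be a token game, let $h!\ge\max\{|V|,|E|\}$, and let $m\ge3+2|Z|+10h$. In time polynomial in $m+|V|+|E|$ one can construct a domain $\mathbb D(H)$ with $m$ alternatives such that:*

*(a) $\mathbb D(H)\in\mathbb D^{LDICT}$;*

*(b) if $H$ is $n$-solvable, there is no escape with $n$ voters;*

*(c) if $H$ is not $n$-solvable, there is an anonymous escape with $n$ voters;*

*(d) for every $n$, each unanimous and strategy-proof rscf is a random dictatorship.*

In $\mathbb D(H)$, each colour is an alternative. Each vertex becomes a set of preferences in which exactly the allowed colours can be ranked first. Each arc becomes a longer version of the path in Example 1, with its colour in the role of $b$. The escape in (c) is the uniform random dictatorship, modified by detours where the configuration passes into a deadlock. The main work is (b), where every possible escape has to be excluded.

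**Example 2.** Take two arcs $o\to v_1$ and $o\to v_2$ of colours $1$ and $2$, and let $v_j$ allow only colour $j$. Two tokens at $v_1$ and $v_2$ block each other. Proposition 2, with $h=3$, gives a locally dictatorial domain with $37$ alternatives and an anonymous two-voter escape. ∎

For Theorem 2 we use a game in which the tokens return to the root by spelling out a common word from a list of $k$ words. Each token can veto one word, so a deadlock requires $k$ tokens.

## 4. Recognising Domains without Escapes

Connectedness with distinct neighbours and Property P can both be checked in polynomial time. One might hope for a condition of this kind that characterizes $\nu(\mathbb D)=\infty$. The next theorem rules this out unless P = PSPACE.

**Theorem 3.** *Let the input be a minimally rich domain $\mathbb D$, given as a list of preferences.*

*(a) For each fixed $n$, whether $\nu(\mathbb D)>n$ can be decided in polynomial time.*

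*(b) Whether $\nu(\mathbb D)=\infty$ can be decided in exponential time. This problem is PSPACE-hard, even for inputs in $\mathbb D^{LDICT}$.*

Part (a) is linear programming, and the algorithm in (b) then comes from Theorem 1. For hardness, we express the pebble game of Gilbert et al. (1980) as a token game and apply Proposition 2.

## 5. Discussion

### 5.1 Reductions to two voters

Proposition 3.1 of Aswal et al. (2003) reduces dictatorship under strategy-proofness to the case of two voters, assuming only minimal richness. Chatterji et al. (2014) obtain such a reduction for strategy-proof random rules, which they call a ramification theorem, under a further assumption on the domain.

Theorem 2 shows that no fixed number of voters can serve this purpose for locally strategy-proof random rules. This remains true if the domain is assumed to be both locally dictatorial and a random dictatorship domain in the sense of Chatterji et al. Theorem 1 supplies a reduction that does hold, with a number of voters that depends on the domain.

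### 5.2 Local-global equivalence

Kumar et al. (2021b) show that, under Property P, every unanimous and locally strategy-proof rscf is strategy-proof. Without unanimity, Kumar et al. (2021a) show that local-global equivalence for deterministic rules does not imply it for random rules. Theorem 2 gives a separation for unanimous rules and controls the electorate at which it appears.

**Remark 3.** On the domain of Theorem 2, every unanimous and locally strategy-proof deterministic rule is strategy-proof, whatever the number of voters. The same statement for random rules holds if and only if $n<k$.

Farace (2026) describes the strategy-proof random rules on *isometric* domains, which contain a shortest sequence of swaps between any two of their members. A minimally rich isometric domain has $\rho=2$. By Remark 1 and Proposition 1, if it is locally dictatorial then it has no escape. The phenomena of this paper therefore occur outside that class.

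## 6. Conclusion

Under local strategy-proofness and unanimity, whether lotteries offer more than random dictatorship depends on the number of voters. On locally dictatorial domains the threshold can be any integer from two upwards. Its largest finite value is $m^{\Theta(m)}$, and deciding whether it is finite is PSPACE-hard.

Our domains are built for the purpose, and we have not tried to minimize their number of alternatives. We do not know how large a finite threshold can be on domains that arise in applications. We also leave open the exact complexity of the problem in Theorem 3(b), and what happens if unanimity is strengthened to ex post efficiency.

## Appendix

### 1. Foundational Lemmas

Call $\psi:\mathbb D^n\to\mathbb R^A$ *localized* if, whenever $b$ overtakes $a$ in one voter's report, $\psi$ changes by $\mu(\delta_b-\delta_a)$ for some real $\mu$. We call $\mu$ the *flow* of that swap. It may depend on the other reports. Linear combinations of localized maps are localized. The map $P\mapsto\delta_{r_1(P_i)}$ is localized and has zero flow on lower swaps.

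Lemmas 1 and 2 use ideas of Gibbard (1977); see also Cho (2016) and Lemma 1 of Farace (2026). Lemma 3 is the usual construction of a potential by summing along paths.

**Lemma 1.** *An rscf is locally strategy-proof if and only if it is localized and all its flows are nonnegative.*

*Proof.* Two adjacent preferences share all their upper contour sets except one. The two incentive constraints between them hold exactly when each shared set keeps its probability and the overtaking alternative does not lose probability. The shared sets determine the probability of every alternative outside the swapped pair. ∎

In particular, for such an rscf, a swap in which $a$ is overtaken has zero flow if $a$ has probability zero before the swap.

Let $W$ be the real vector space spanned by symbols $[a,b]$, for $a\ne b$, subject to $[b,a]=-[a,b]$. For $\omega\in W$, let $\omega_{ab}$ be the coefficient of $[a,b]$. Define the linear map $\partial:W\to\mathbb R^A$ by $\partial[a,b]=\delta_b-\delta_a$. A swap in which $b$ overtakes $a$ with flow $\mu$ has *value* $\mu[a,b]$. The reverse swap has the opposite value.

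**Lemma 2.** *Let $\psi$ be localized. The total value of two consecutive swaps by different voters does not depend on their order. The flow of an $\{a,b\}$-swap does not change when the other voters move within their $\{a,b\}$-regions.*

*Proof.* Let $b$ overtake $a$ for voter $i$, and let $d$ overtake $c$ for voter $j$. Let $\mu,\mu'$ be the flows of $i$'s swap before and after $j$'s. Let $\eta,\eta'$ be the flows of $j$'s swap before and after $i$'s. Then
$$(\mu-\mu')(\delta_b-\delta_a)=(\eta-\eta')(\delta_d-\delta_c).$$
If $\{a,b\}\ne\{c,d\}$, linear independence gives $\mu=\mu'$ and $\eta=\eta'$. This proves the second claim, and the first claim for different pairs. For equal pairs, the first claim holds because $\partial$ is injective on the multiples of $[a,b]$. ∎

**Lemma 3.** *Let $\mathbb D$ be connected and $O\in\mathbb D$. Let $\psi$ be localized and equal to zero whenever at least $n-1$ voters report $O$. Then there is a map $\Psi:\mathbb D^n\to W$, with $\Psi(O,\dots,O)=0$, that changes along each swap by the value of that swap. Moreover $\partial\Psi=\psi$, and $\Psi_{ab}$ depends only on the voters' $\{a,b\}$-regions.*

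*Proof.* Take a sequence of swaps that starts and ends at $(O,\dots,O)$. By Lemma 2, we may sort the swaps by voter without changing their total value. Each swap is then made while all the other voters report $O$, so its value is zero. We can therefore define $\Psi(P)$ as the total value of any sequence of swaps from $(O,\dots,O)$ to $P$. The stated properties follow from this definition. ∎

### 2. The Proof of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Let $\varphi$ be unanimous and locally strategy-proof. Since $\rho(\mathbb D)=2$, the two $\{a,b\}$-regions consist of the preferences with $a$ above $b$ and those with $b$ above $a$.

Consider a lower $\{a,b\}$-swap from $P_i$ to $P_i'$. Every other voter can move within her region to $P_i$ or to $P_i'$. By Lemma 2 and unanimity, the flow is zero.

Now take two preferences with the same top $a$, and let $b\neq a$. They are joined by a path on which $a$ stays above $b$. No top swap on this path involves $b$, so $\varphi_b$ is constant along it. Hence $\varphi$ depends only on the tops.

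Let $G$ be the graph on $A$ in which $ab$ is an edge if $\mathbb D$ contains a top $\{a,b\}$-swap. It is connected and has minimum degree at least two (Panda et al., 2025, Lemma 1). By Lemma 2, voter $i$'s flow across $ab$ is unchanged when another voter's top crosses a different edge.

Suppose $ab$ lies on a cycle. Then $G$ remains connected without $ab$, so this flow is a constant $\alpha_i^{ab}\ge0$. Moving all tops from $a$ to $b$ gives $\sum_i\alpha_i^{ab}=1$. At any profile, moving the voters with top $a$ to $b$ shows that
$$\varphi_a(P)\ge\sum_{i:\,r_1(P_i)=a}\alpha_i^{ab}.\tag{1}$$
Let $cd$ be another edge on a cycle, labelled so that $c\ne a$. Give voter $i$ the top $a$ and everyone else the top $c$. Then (1) gives $\alpha_i^{ab}+(1-\alpha_i^{cd})\le1$. Both weight vectors sum to one, so they are equal. Call the common weights $\alpha_i$. By (1), $\varphi$ is the random dictatorship with these weights whenever all tops lie on cycles.

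Suppose instead that $ab$ is a bridge, and let $X$ be the side containing $b$. Both sides contain cycles, because the minimum degree is at least two. Move each other voter's top to a cycle on its own side. Then move voter $i$'s top along a path from a cycle outside $X$ to a cycle inside $X$. The probability of $X$ rises by $\alpha_i$, and it changes only at the bridge. So the flow across $ab$ is again $\alpha_i$.

Thus $\varphi$ has the same flows as a random dictatorship and agrees with it at unanimous profiles. Since $\mathbb D$ is connected, the two coincide. ∎

*Proof of Theorem 1.* By Remark 1 and Proposition 1, we may assume that $\mathbb D$ is connected and $\rho(\mathbb D)\ge3$. Suppose that $n=\nu(\mathbb D)$ is finite and exceeds $\rho(\mathbb D)$. Then $n\ge4$. Let $\varphi$ be an escape with $n$ voters.

Partition $N$ into at least $2$ and at most $n-1$ groups, and let the members of each group report identically. The resulting rule is unanimous, and it is locally strategy-proof by Lemma 1. It is therefore a random dictatorship. Its weights are unique by minimal richness.

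Let $\alpha(S)$ be the weight of $S$ in the partition $\{S,N\setminus S\}$, and put $\alpha_i=\alpha(\{i\})$. Merging the other groups shows that $S$ has weight $\alpha(S)$ in every such partition that contains it. The partition into $\{i\}$, $\{j\}$ and the rest gives $\alpha(\{i,j\})=\alpha_i+\alpha_j$. The partition into $\{i,j\}$ and singletons then shows that $\sum_l\alpha_l=1$, and that
$$\psi(P)=\varphi(P)-\sum_l\alpha_l\delta_{r_1(P_l)}$$
vanishes whenever $P_i=P_j$.

Apply Lemma 3 with any $O$. A profile with $P_i=P_j$ can be reached from $(O,\dots,O)$ by steps of two kinds: a third voter makes a swap, or $i$ and $j$ make the same swap. Each step changes $\Psi$ by a multiple of a single $[a,b]$ and keeps $\partial\Psi=0$. So it does not change $\Psi$. Hence $\Psi=0$ whenever two reports coincide.

Finally, take any profile $P$ and any pair $\{a,b\}$. Two voters lie in the same $\{a,b\}$-region. Replacing one of their reports by the other shows that $\Psi_{ab}(P)=0$. Thus $\psi=0$ everywhere, a contradiction. ∎

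### 3. The Proof of Proposition 2

#### 3.1 The domain

**Alternatives.** Put $q=2|Z|\ge4$. There are four kinds of alternatives.

- Three *free* alternatives $y_1,y_2,y_3$.
- Alternatives $x_1,\dots,x_q$, with indices read modulo $q$. Those with even index are identified with the colours.
- Ten *blocks* $T_1,\dots,T_{10}$, each a copy of $\{1,\dots,h\}$. They serve only to prevent unwanted adjacencies.
- As many spare alternatives as are needed to reach $m$.

The alternatives of the first two kinds are the *main* alternatives. A preference is *standard* if it ranks the main alternatives first, then the blocks $T_1,\dots,T_{10}$ in turn, and then the spare alternatives in a fixed order. A block is *blank* if it is ranked in increasing order.

Assign distinct orders $\sigma_w$ of $\{1,\dots,h\}$ to the vertices, and distinct orders $\sigma_e$ to the arcs. The *name of the vertex $w$* ranks each of $T_1,\dots,T_4$ by $\sigma_w$ and each of $T_5,\dots,T_8$ by the reverse of $\sigma_w$. The *name of the arc $e$* ranks both $T_9$ and $T_{10}$ by $\sigma_e$.

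**Rooms.** For a vertex $w$, take the six standard preferences that

- rank the free alternatives first, in any order, followed by $x_1,\dots,x_q$;
- bear the name of $w$; and
- have $T_9$ and $T_{10}$ blank.

The *room* $B_w$ contains these six preferences. It also contains every preference obtained from one of them by lifting a single non-free alternative any number of places, provided that this alternative is not in $Z\setminus Z_w$. Let $O$ be the one of the six in $B_o$ that begins $y_1y_2y_3$.

**Links.** Let $e$ be an arc from $u$ to $v$ with colour $x_t$. Its *link* is a path of standard preferences that bear the name of $e$ and have $T_1,\dots,T_8$ blank. It starts with the main order
$$x_{t+1}\;x_t\;x_{t+2}\;x_{t+3}\cdots x_{t+q-1}\;y_1y_2y_3$$
and proceeds as follows.

1. $x_t$ overtakes $x_{t+1}$.
2. Each of $x_{t+2},\dots,x_{t+q-1}$ in turn is lifted to second place, one swap at a time.
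3. $x_{t+q-1}=x_{t-1}$ overtakes $x_t$.

No pair is swapped twice. The pairs $\{x_s,x_{s+1}\}$ are all swapped, in the order $s=t,t+1,\dots,t+q-1$. Let $I_e$ be the link without its two ends. Every member of $I_e$ has top $x_t$.

**Tails.** A *tail* joins $B_u$ to the first preference of the link, and another joins $B_v$ to the last. Let $w$ be the vertex and $Q$ the end in question. The top of $Q$ has odd index, so $B_w$ contains a standard preference with this top. The tail starts there and has three stages, each a shortest sequence of swaps.

1. Rearrange the main alternatives below the top as in $Q$.
2. Rearrange $T_9$ and $T_{10}$ into the name of $e$.
3. Make $T_1,\dots,T_8$ blank.

The tail ends at $Q$ and uses only lower swaps.

Let $C_w$ be the union of $B_w$ and all tails at $w$. Put
$$\mathbb D(H)=\bigcup_{w\in V}C_w\;\cup\;\bigcup_{e\in E}I_e.$$
Each room, link and tail has $O(m^2)$ members, so the construction takes polynomial time. We record four properties.

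**(F1)** The tops in $B_w$ are exactly the alternatives outside $Z\setminus Z_w$. Members of $B_w$ with the same top are joined by lower swaps within $B_w$. For each top $a$ and each free $y\ne a$, the room contains a top $\{a,y\}$-swap.

For the middle claim, note that members with a given non-free top differ only in the order of the free alternatives. If the top is free, first return the lifted alternative to its place.

**(F2)** From any member of $B_w$, any free alternative can be lifted to the top within $B_w$. From $O$, any alternative can be lifted to the top within $B_o$.

**(F3)** Let $a\ne b$. From any member of $C_w$, a path in $C_w$ without $\{a,b\}$-swaps leads to a preference whose top is not $a$. The same holds with $B_w$ in place of $C_w$.

Indeed, if the top is $a$, go back along the tail to the room, which involves no swap of $a$. Then lift a free alternative outside $\{a,b\}$.

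**(F4)** For any pair $\{a,b\}$, each member of $I_e$ lies in the same $\{a,b\}$-region as one of the ends of the link.

This holds because the link swaps no pair twice.

By (F1), and since every vertex can be reached from $o$, the domain is minimally rich and connected.

**Lemma 4.** *The sets $C_w$ and $I_e$ are pairwise disjoint. Two adjacent members of $\mathbb D(H)$ either lie in the same $C_w$ or are consecutive on a link.*

*Proof.* Call a pair within a block *inverted* if it is ranked in decreasing order. Let $d_w(Q)$ be the number of blocks among $T_1,\dots,T_8$ that contain a pair inverted by the name of $w$ but not by $Q$. Moving a single alternative changes $d_w$ by at most one.

If $w'\ne w$, then $\sigma_w$ and $\sigma_{w'}$ disagree on some pair. In four of the eight blocks, the name of $w$ inverts that pair and the name of $w'$ does not. Stage 3 of a tail only removes inversions. Hence $d_w\ge4$ on the tails at $w'$ and on every link, and $d_w\ge3$ on $B_{w'}$.

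On the other hand, $d_w\le1$ on $B_w$ and on the first two stages of the tails at $w$. These preferences and all their neighbours have $d_w\le2$. So they belong to none of our sets except $C_w$.

It remains to consider two equal or adjacent preferences, each on a link or in stage 3 of a tail. Both bear the name of an arc. Different names differ in two blocks, so the arc is the same, say $e$. Each of the two preferences has the main order of some member of the link of $e$.

If the main orders agree, the preferences lie on the same tail or are the same member of $I_e$. If the main orders differ, they differ by one swap and the blocks agree. Since the link swaps no pair twice, the main orders are consecutive on the link. One of the two preferences is then in $I_e$. So both have $T_1,\dots,T_8$ blank, and they are consecutive members of the link. ∎

#### 3.2 An escape from a deadlock: part (c)

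Suppose that $H$ is not $n$-solvable. Put $J(\mathbf v)=1$ if $\mathbf o$ cannot be reached from $\mathbf v$, and $J(\mathbf v)=0$ otherwise. No move decreases $J$, and $J$ is symmetric in the tokens.

For each index $s$, define $\pi_s:\mathbb D(H)\to V$ as follows. On $C_w$, let $\pi_s=w$. On $I_e$, where $e$ goes from $u$ to $v$, let $\pi_s=u$ before the link's $\{x_s,x_{s+1}\}$-swap and $\pi_s=v$ after it. By Lemma 4, $\pi_s$ is well defined, and it changes only at the $\{x_s,x_{s+1}\}$-swaps of links. Apply $\pi_s$ to profiles coordinatewise, and set
$$\varphi(P)=\frac1n\left[\sum_{i=1}^n\delta_{r_1(P_i)}+\sum_{s=1}^qJ(\pi_s(P))\,(\delta_{x_{s+1}}-\delta_{x_s})\right].\tag{2}$$
This map is anonymous, and its coordinates sum to one.

*The values are lotteries.* Only the coordinates $x_s$ need checking. We have
$$n\varphi_{x_s}(P)=|\{i:r_1(P_i)=x_s\}|+J(\pi_{s-1}(P))-J(\pi_s(P)).$$
This is nonnegative if some voter has top $x_s$. Suppose that none does. A voter in a set $I_e$ is then on a link whose colour is not $x_s$. Such a link swaps $\{x_{s-1},x_s\}$ before $\{x_s,x_{s+1}\}$. So $\pi_{s-1}(P)$ is obtained from $\pi_s(P)$ by forward moves, and $J(\pi_{s-1}(P))\ge J(\pi_s(P))$.

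*Unanimity.* Let all voters have top $a$. If $a$ is not a colour, no voter is in a set $I_e$, and the configurations $\pi_s(P)$ coincide. If $a$ is a colour, each voter is in the room of a vertex that allows $a$, or in $I_e$ for an arc $e$ of colour $a$. In every $\pi_s(P)$, all tokens are then on vertices that allow $a$. These configurations differ only across arcs of colour $a$, so each can be reached from the others. In both cases $J(\pi_s(P))$ is independent of $s$, and the second sum in (2) is zero.

*Local strategy-proofness.* A swap inside $C_w$ affects only the first sum in (2). So does a swap on a link whose pair is not of the form $\{x_s,x_{s+1}\}$. Consider the $\{x_s,x_{s+1}\}$-swap of a link, taken in the direction of the link. It raises $J(\pi_s(P))$ by some $\varepsilon\in\{0,1\}$ and leaves the other terms of the second sum unchanged.

- If it is a lower swap, then $x_{s+1}$ overtakes $x_s$, and the flow is $\varepsilon/n$.
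- If it is the first or the last swap, then $x_s$ overtakes $x_{s+1}$ at the top, and the flow is $(1-\varepsilon)/n$.

A reversed swap has the same flow. So Lemma 1 applies.

*The rule is not a random dictatorship.* Every configuration can be reached from $\mathbf o$ by forward moves. Hence some forward move raises $J$ from $0$ to $1$. Let its arc have colour $x_t$. Place the corresponding voter at the second preference of the link. Place the other voters in the rooms of their tokens, with top $y_1$. Then (2) gives $\frac{n-1}{n}\delta_{y_1}+\frac1n\delta_{x_{t+1}}$, although nobody ranks $x_{t+1}$ first. This proves (c).

#### 3.3 The structure of an arbitrary rule

Let $\varphi$ be any unanimous and locally strategy-proof rscf on $\mathbb D(H)$ with $n$ voters. The next three claims do not assume that $H$ is solvable.

**Claim 1.** *For each voter $i$ there is $\alpha_i\ge0$ such that, when everyone else reports $O$, the outcome is $\alpha_i\delta_{r_1(P_i)}+(1-\alpha_i)\delta_{y_1}$ for all $P_i$.*

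*Proof.* Denote this outcome by $g(P_i)$. Consider a lower $\{a,b\}$-swap of voter $i$, with top $c$. By (F2), the other voters can lift $c$ to the top within their $\{a,b\}$-regions. By Lemma 2 and unanimity, the flow is zero. So lower swaps do not change $g$.

By (F1), $g$ depends only on the top within a room $B_w$. It equals $\delta_{y_1}$ at top $y_1$. At any other top $a$ it therefore equals $\mu_a\delta_a+(1-\mu_a)\delta_{y_1}$ for some $\mu_a\ge0$. For $a\ne y_1,y_2$, a top $\{a,y_2\}$-swap preserves the probability of $y_1$, so $\mu_a=\mu_{y_2}$. The formula thus holds on $B_w$, and hence on $C_w$, with a weight that may depend on $w$.

No link swaps $y_1$, so the weights at the two ends of an arc agree. They therefore have a common value $\alpha_i$.

Finally, $g$ is constant on $I_e$. Let $e$ have colour $x_t$. Comparison with the last preference of the link shows that this constant gives $x_{t+1}$ probability zero. Comparison with the first then shows that it is $\alpha_i\delta_{x_t}+(1-\alpha_i)\delta_{y_1}$. ∎

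Put
$$\psi(P)=\varphi(P)-\delta_{y_1}-\sum_i\alpha_i(\delta_{r_1(P_i)}-\delta_{y_1}).$$
By Claim 1, Lemma 3 applies and gives a map $\Psi$. On lower swaps, $\psi$ and $\varphi$ have the same flows.

**Claim 2.** *The weights $\alpha_i$ sum to one. For each configuration $\mathbf v$, the map $\Psi$ takes a constant value $F(\mathbf v)$ on $\prod_iC_{v_i}$, and $\psi=0$ there.*

*Proof.* First consider $\prod_iB_{v_i}$. Fix a pair $\{a,b\}$ and a free alternative $y\notin\{a,b\}$. By (F1), the profiles in this product at which everyone has top $y$ form a connected set. On this set, unanimity gives
$$\psi=\Big(1-\sum_i\alpha_i\Big)(\delta_y-\delta_{y_1}).\tag{3}$$
So all flows within the set vanish, and $\Psi$ is constant on it. By (F2), every profile in the product can be moved into this set without changing $\Psi_{ab}$. Hence $\Psi_{ab}$ is constant on the product.

The pair was arbitrary, so $\Psi$ and $\psi$ are constant on the product. Comparing (3) for $y=y_1$ and $y=y_2$ gives $\psi=0$ there and $\sum_i\alpha_i=1$. In particular, $\psi(P)=\varphi(P)-\sum_i\alpha_i\delta_{r_1(P_i)}$ at every profile.

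We now add the tails, one voter at a time. Suppose the claim holds on $\prod_jX_j$, where each $X_j$ is $B_{v_j}$ or $C_{v_j}$, and $X_i=B_{v_i}$. Move voter $i$ outwards along a tail. Suppose the claim holds at her current report for all $P_{-i}\in X_{-i}$, and that in her next swap $b$ overtakes $a$.

This is a lower swap, so her top is not $a$. By Lemma 2 and (F3), we may compute its flow at some $P_{-i}\in X_{-i}$ at which no other voter has top $a$. There $\psi=0$ gives $\varphi_a=0$, so the flow is zero. The claim therefore holds at her next report as well, and induction completes the proof. ∎

Define the linear functional $\theta(\omega)=\sum_{s=1}^q\omega_{x_sx_{s+1}}$ on $W$.

**Claim 3.** *Let $\mathbf v'$ result from $\mathbf v$ by a forward move along an arc $e$, and put $\Delta=F(\mathbf v')-F(\mathbf v)$. Then $\theta(\Delta)\ge0$. Moreover, $\Delta=0$ in each of the following cases:*

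*(i) $\theta(\Delta)=0$;*

*(ii) the vertices of all the other tokens allow the colour of $e$;*

*(iii) $\varphi$ is strategy-proof.*

*Proof.* Let $e$ go from $u$ to $v$ and have colour $x_t$. Fix any reports of the other voters in their rooms, and let the moving voter traverse the link. Summing the values of her swaps gives
$$\Delta=\lambda[x_t,x_{t+1}]+\sum_{1\le j<l\le q-1}\mu_{jl}\,[x_{t+j},x_{t+l}]+\lambda'[x_{t-1},x_t].$$
Here $\lambda$ and $\lambda'$ are real numbers that come from the two top swaps. The $\mu_{jl}$ come from the lower swaps, so they are nonnegative.

By Claim 2, $\partial\Delta=0$. Its coordinates give
$$\lambda'=\lambda,\qquad \lambda=\sum_{l>1}\mu_{1l},\qquad \sum_{p<j}\mu_{pj}=\sum_{l>j}\mu_{jl}\quad(2\le j\le q-2).$$
Thus $\lambda\ge0$. If $\lambda=0$, induction on $j$ shows that every $\mu_{jl}$ is zero, and so $\Delta=0$. Since $1\le l-j\le q-2$, the only lower swaps counted by $\theta$ are those with $l=j+1$. Hence
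$$\theta(\Delta)=2\lambda+\sum_j\mu_{j,j+1}\ge2\lambda\ge0.$$
This proves the inequality and case (i).

In case (ii), choose the other reports to have top $x_t$. Unanimity makes every $\mu_{jl}$ zero, so $\lambda=0$.

In case (iii), note that $\psi_{x_t}=-\lambda$ at the second preference of the link. The moving voter could instead report a member of $B_u$ with the same top $x_t$, where $\psi=0$. This would raise the probability of her top by $\lambda$. So $\lambda=0$. ∎

#### 3.4 Parts (a), (b) and (d)

*Parts (b) and (d).* Suppose $H$ is $n$-solvable. By Claim 3, no move decreases $\theta\circ F$, since backward moves fall under case (ii). Any configuration can be reached from any other through $\mathbf o$. So $\theta\circ F$ is constant, and by case (i) no forward move changes $F$. If instead $\varphi$ is strategy-proof, case (iii) gives the same conclusion.

In either situation $F$ is identically equal to $F(\mathbf o)=0$. Take any profile $P$ and any pair $\{a,b\}$. By (F4), every voter can move within her $\{a,b\}$-region into some $C_w$. Hence $\Psi_{ab}(P)=0$. Thus $\psi=0$, and $\varphi$ is a random dictatorship.

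*Part (a).* Let $\varphi$ be deterministic. By Claims 1 and 2, some voter $i$ has $\alpha_i=1$. She therefore obtains her top at every report when the others report $O$.

Suppose she obtains her top at every report against some $P_{-i}$, and let $b$ overtake $a$ in another voter's report. By (F3) and (F4), any $P_i$ can be moved within its $\{a,b\}$-region to a preference whose top is not $a$. There $\varphi_a=0$ before the swap. By Lemma 2, the swap has zero flow for every $P_i$. So she still obtains her top at every report. Since the domain is connected, she is a dictator. This completes the proof of Proposition 2. ∎

### 4. The Proof of Theorem 2 and Theorem 3

*Proof of Theorem 2.* We construct a game that is $n$-solvable exactly when $n<k$. Its $2L+1$ colours are the letters $1,\dots,L$, further colours $\tau_1,\dots,\tau_L$, and an exit colour $*$.

Let $\mathcal T$ be the following tree, rooted at the empty word. Its nodes are the words $s$ of length at most $L$ in the letters, together with a node $\langle s,x\rangle$ for each letter $x$ and each word $s$ with $|s|<L$.

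- The node $\langle s,x\rangle$ is a child of $s$, joined to it by an edge of colour $\tau_{|s|+1}$.
- Its only child is the word $sx$, joined to it by an edge of colour $x$.

Choose a set $K$ of $k$ words of length $L$. For each $\kappa\in K$, let $\mathcal T_\kappa$ be a separate copy of the union of the paths from the empty word to the words in $K\setminus\{\kappa\}$. Direct all edges towards the empty word. Add a vertex $o$ with an arc of colour $*$ to each word of length $L$ in each $\mathcal T_\kappa$. The vertex $o$ allows all colours. Every other vertex allows exactly the colours of its incident arcs. This is a token game.

*Fewer than $k$ tokens can return.* Move every token that is not at $o$ forwards to the empty word of its tree. Some $\mathcal T_\kappa$ contains no token, and every other tree contains the path to $\kappa$. Move the tokens along this path together, letting all of them cross one edge before any crosses the next. These moves are permitted, because both ends of an edge allow its colour, as does $o$. From $\kappa$, the tokens return to $o$ along arcs of colour $*$.

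*With $k$ or more tokens there is a deadlock.* For each $\kappa\in K$, place a designated token at the empty word of $\mathcal T_\kappa$. Place any further tokens arbitrarily. We show that every move preserves the following property.

> Each designated token is in its own tree, and there is a word $s$ such that each of them, viewed in $\mathcal T$, is on the path from the empty word to $s$ or at a child of $s$.

Forward moves preserve the property, as do moves of the other tokens. Consider a backward move of a designated token. The vertices of all designated tokens allow its colour. There are three cases.

Case 1: the colour is $\tau_l$. Each designated token is at a word of length $l-1$ or at a child of one. That word must be the prefix $s'$ of $s$ of length $l-1$. After the move, the property holds with $s'$.

Case 2: the colour is a letter $x$. The move goes from some $\langle s',x\rangle$ to $s'x$. If $\langle s',x\rangle$ is on the path to $s$, then so is $s'x$. Otherwise $s'=s$. Every designated token at a child of $s$ is then at $\langle s,x\rangle$, since no other child allows $x$. After the move, the property holds with $sx$.

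Case 3: the colour is $*$. All designated tokens are at words of length $L$, hence at $s$, and $s\in K$. But $\mathcal T_s$ does not contain $s$. So this case cannot occur.

Thus $\mathbf o$ is never reached.

Finally, both $|V|$ and $|E|$ are at most $3Lk^2\le3L^{2L+1}\le(3L+1)!$. Proposition 2 applies with $h=3L+1$ whenever
$$m\ge3+2(2L+1)+10(3L+1)=34L+15,$$
and it gives all the assertions of the theorem. ∎

*Proof of Theorem 3.* By Lemma 1, the unanimous and locally strategy-proof rscfs with $n$ voters form an explicitly described polytope in $m|\mathbb D|^n$ variables. Fix $Q,Q'\in\mathbb D$ with different tops. Let $\alpha_i(\varphi)$ be the probability of $r_1(Q)$ when $i$ reports $Q$ and the others report $Q'$. Then $\varphi$ is a random dictatorship if and only if
$$\varphi(P)=\sum_i\alpha_i(\varphi)\,\delta_{r_1(P_i)}\quad\text{for all }P.$$
These equations are linear in $\varphi$. Two linear programs per scalar equation test whether it holds on the whole polytope. The total time is polynomial in $m|\mathbb D|^n$, which proves (a). By Theorem 1, the test with $n=\rho(\mathbb D)\le|\mathbb D|$ decides whether $\nu(\mathbb D)=\infty$. This takes exponential time.

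For hardness we use the pebble game on a directed acyclic graph $G$ with a single sink and in-degrees at most two. Initially there are no pebbles on $G$. A pebble may be placed on an empty node if all its predecessors carry pebbles, and a pebble may be removed at any time. Given $G$ and $p$, it is PSPACE-complete to decide whether the sink can be pebbled with at most $p$ pebbles on $G$ at any time (Gilbert et al., 1980; see Chan et al., 2015, for this formulation). We may assume $3\le p\le|G|$, since the other instances can be solved in polynomial time.

Construct a token game whose vertices are $o$ and the pairs $(j,g)$, where $1\le j\le p$ and $g$ is a node of $G$ or the symbol $\bot$. The vertex $(j,g)$ records the position of pebble $j$, with $\bot$ meaning off the graph. There are two kinds of colours.

- *Placement.* For each $j$, each node $g$, and each injection $\iota$ from the predecessors of $g$ into $\{1,\dots,p\}\setminus\{j\}$, there is an arc $(j,g)\to(j,\bot)$ with a colour of its own. This colour is allowed everywhere except at the vertices $(\iota(g'),g'')$, where $g'$ is a predecessor of $g$ and $g''\ne g'$.
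- *Exit.* For each $j$ there is a colour $*_j$. It is allowed everywhere except at the vertices $(j,g)$ with $g$ different from the sink. There is an arc of colour $*_j$ from $o$ to every other vertex that allows it.

This is a token game of polynomial size.

Suppose the sink can be pebbled with $p$ pebbles, and number the pebbles. Start from any configuration of any number of tokens. Move each token at a vertex $(j,g)$ with $g\ne\bot$ forwards to $(j,\bot)$; a suitable arc exists because $p\ge3$. Then let all tokens with first coordinate $j$ follow pebble $j$. A removal is a forward move. A placement is a backward move, with $\iota$ naming the pebbles on the predecessors. When some pebble $j$ reaches the sink, every occupied vertex allows $*_j$, and all tokens can return to $o$. So the game is $n$-solvable for every $n$.

Conversely, suppose the game is $p$-solvable, and start with one token at each $(j,\bot)$. Until a token first returns to $o$, the set of nodes of $G$ recorded by the tokens has size at most $p$ and changes only by legal pebbling moves. The first return uses some colour $*_j$, which requires the $j$-th token to record the sink. So the sink can be pebbled with $p$ pebbles.

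Proposition 2, with $h=\max\{|V|,|E|\}$ and $m=3+2|Z|+10h$, now produces a domain in $\mathbb D^{LDICT}$ in polynomial time. Its escape number is infinite if and only if the sink can be pebbled with $p$ pebbles. ∎
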